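# Spatial function-on-function regression under arbitrary spatial error correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In spatial function-on-function regression, an autoregressive kernel measures how the curve of one region responds to the curves of its neighbors. Neighboring curves are also correlated when regions merely share shocks. We determine how well the two mechanisms can be separated from a single cross-section, without instruments. The errors are Gaussian with a separable covariance whose spatial and temporal factors are both unknown. The spatial factor is arbitrary apart from a nugget and a bound on the average variance. Suppose that $m$ coefficients of each of $n$ curves are recorded and that the errors amount to at least $\nu$ independent sites. We show that the effective sample size is $N=\min(n,m+\nu)$. If the kernel has smoothness $p\ge1$ and $\nu\le m^p$, the minimax squared error is of order $N^{-p/(p+1)}$. A least-squares estimator that uses high-frequency scores as controls attains this rate whenever the model would be regularly identified with a known spatial covariance. The lower bound holds for every bounded weight matrix. Hence arbitrary spatial correlation costs nothing in rate when $m\ge n$. With a fixed number of scores per curve, it rules out uniformly consistent estimation on every network.

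## 1 Introduction

Linear models with a functional response go back to Ramsay and Dalzell (1991). For curves attached to regions, Beyaztas et al. (2024) added a spatial lag and obtained the spatial function-on-function regression (SFoFR) model

$$
\mathcal Y_i(t)=\sum_{i'=1}^n w_{ii'}\int_0^1\mathcal Y_{i'}(u)\rho(u,t)\,du+\int_0^1\mathcal X_i(s)\beta(s,t)\,ds+\epsilon_i(t).\tag{1}
$$

They keep a few principal component scores and apply the multivariate estimator of Zhu et al. (2020). Their $\sqrt n$-consistency theorem concerns finite-dimensional curves with errors that are uncorrelated across regions. They use the model to study the interaction between Brazilian cities during the COVID-19 pandemic.

The interpretation of $\rho$ as an interaction depends on the assumption about the errors. Neighboring cities share weather, policies and reporting practices, so their curves would be correlated even if $\rho=0$. This is the problem of correlated effects (Manski, 1993). The spatial error covariance has $n(n+1)/2$ unknown entries, and each region is observed once.

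Work on functional spatial autoregression relies on independent errors, on instruments, or on both. Hoshino (2024) uses lagged covariates as instruments, Ando and Hoshino (2025) add quadratic moments that require independent errors, and Fidan et al. (2026) study an instrumental quantile version of (1). Such instruments are uninformative when $\beta=0$ and invalid when the covariates of neighbors act directly. Spatial panel models allow a fixed number of common factors (Shi and Lee, 2017; Bai and Li, 2021). Another approach uses negative controls, which are auxiliary variables that share the confounding but not the effect (Gagnon-Bartsch and Speed, 2012; Egami and Tchetgen Tchetgen, 2021). DellaVigna et al. (2025) use auxiliary outcomes to correct standard errors for spatial correlation. We know of no instrument-free convergence rate for $\rho$ under an unstructured spatial covariance, and of no corresponding lower bound.

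We show that model (1) supplies its own negative controls. Its spatial lag acts through an integral operator, so the high-frequency scores of the response carry almost no spillover. Under separable errors, they still carry the full spatial correlation of the shocks. These are the scores that a principal component truncation discards.

We prove two results. Theorem 3.1 shows that an estimator built on these scores converges at the rate for a sample of size $N=\min(n,m+\nu)$. Theorem 4.1 shows that no estimator does better, on any network. Each additional coefficient recorded per curve is therefore worth, in order of magnitude, one additional independent site.

Section 2 states the model and conditions. Section 3 presents the estimator, and Section 4 establishes its optimality. Section 5 treats common weight matrices, and Section 6 concludes. All proofs are in the supplementary material.

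## 2 Model, notation, and conditions

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms and $\preceq$ for the positive semidefinite order. The matrix $M_J$ consists of the columns of $M$ indexed by $J$. Finite matrices are padded with zeros when compared with infinite ones.

Fix an orthonormal basis $(\phi_k)$ of $\mathcal L^2[0,1]$ and an exponent $\alpha\ge0$ such that the $k$th error coefficient has standard deviation of order $k^{-\alpha}$. White noise has $\alpha=0$, and Brownian motion in its eigenbasis has $\alpha=1$. Let $\rho_{jk}$ and $\beta_{jk}$ be the tensor-product coefficients of the kernels, and set

$$
Y_{ik}=k^\alpha\langle\mathcal Y_i,\phi_k\rangle,\quad E_{ik}=k^\alpha\langle\epsilon_i,\phi_k\rangle,\quad X_{ij}=\langle\mathcal X_i,\phi_j\rangle,\quad R_{jk}=(k/j)^\alpha\rho_{jk},\quad B_{jk}=k^\alpha\beta_{jk}.
$$

Model (1) becomes

$$
Y=WYR+XB+E.\tag{2}
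$$

The design $X$ is fixed and known. We observe the first $m$ columns of $Y$, which is the usual idealization of recording each curve at $m$ points.

The loss is $\|\widehat R-R\|_F^2$. For $\alpha=0$ it equals the integrated squared error (ISE) of $\widehat\rho$. For symmetric kernels it dominates the ISE for every $\alpha$, because $(k/j)^{2\alpha}+(j/k)^{2\alpha}\ge2$.

Let $\mathcal V$ be a linear class of kernels. Our examples are the class of all kernels, the symmetric kernels, and the *historical* kernels, which vanish for $u>t$. Let $\mathcal V_K$ be the space of $K\times K$ matrices $R$ whose kernel lies in $\mathcal V$. Fix $\kappa>1$, $\bar\rho\in(0,1)$ and $p\ge1$, and put

$$
\mathcal S_K=\{S\in\mathcal V_K:\|S\|\le\bar\rho,\ \|S\|_F\le\kappa\},\qquad \mathcal G_K=\{\Gamma:\kappa^{-2}I_K\preceq\Gamma\preceq\kappa^2I_K\}.
$$

We impose the following conditions.

- **$C_1$.** The weights satisfy $\operatorname{tr}W=0$ and $\|W^k\|\le\kappa$ for all $k\ge1$.
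- **$C_2$.** The errors are centered Gaussian with $\operatorname{Cov}(E_{ik},E_{i'k'})=\Omega_{ii'}\Sigma_{kk'}$. Here $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and, for a given $\nu\in[1,n]$,
$$
\Omega\in\mathcal O_\nu=\{\Omega:\ \Omega\succeq I_n,\ \operatorname{tr}\Omega\le\kappa n,\ \|\Omega\|_F\le\kappa n/\sqrt\nu\}.
$$
- **$C_3$.** We have $\|X\|_F^2\le\kappa n$, $\|B\|_F\le\kappa$, and $\|B_{\{k>K\}}\|_F\le\kappa K^{-p}$ for all $K\ge1$.
- **$C_4$.** We have $\|R\|\le\bar\rho$, $\|R\|_F\le\kappa$, and $\min_{S\in\mathcal S_K}\|R-S\|_F\le\kappa K^{-p}$ for all $K\ge1$.

Under these conditions, (2) has the solution $Y=\sum_{k\ge0}W^k(XB+E)R^k$. We denote by $\mathcal P$ the resulting set of laws as $(R,B,\Omega,\Sigma)$ varies.

Up to a constant, $\nu$ is a lower bound on $(\operatorname{tr}\Omega)^2/\|\Omega\|_F^2$, the effective number of independent sites. For $\nu=1$, the last inequality defining $\mathcal O_\nu$ follows from the others. The errors may then contain any number of common factors, long-range dependence, or correlation arranged to imitate $W$. No relevance is required of the covariates. An intercept or the covariates of neighbors may be appended to $X$.

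The last condition asks that the model be regularly identified for a statistician who is told $\Omega$. Let $P^\Omega_{S,\Gamma}$ be the law of the $n\times K$ solution of $Y=WYS+E$, where $E$ is centered Gaussian with covariances $\Omega_{ii'}\Gamma_{kk'}$. Let $J_\Omega$ be the sum of the two Kullback–Leibler divergences between $P^\Omega_{S_0,\Gamma_0}$ and $P^\Omega_{S,\Gamma}$.

- **$C_5$.** There is $c_0>0$ such that
$$
J_\Omega\ge c_0\,n\,(\|S-S_0\|_F+\|\Gamma-\Gamma_0\|_F)^2
$$
for all $K$, all $(S_0,\Gamma_0),(S,\Gamma)\in\mathcal S_K\times\mathcal G_K$, and all $\Omega\succ0$ with $\det\Omega\ge1$ and $\operatorname{tr}\Omega\le(\kappa+2)n$.

The next proposition gives sufficient conditions that involve only $W$. Its eigenvalues are denoted by $\lambda_1,\dots,\lambda_n$, and it need not be diagonalizable.

**Proposition 2.1.** *Assume $C_1$ and let $c_1>0$. Condition $C_5$ holds, with $c_0$ depending only on $(\kappa,\bar\rho,c_1)$, in each of the following cases.*

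*(a) The class $\mathcal V$ contains all kernels, and the eigenvalues do not concentrate on a line or circle, in the sense that $n^{-1}\sum_jv_jv_j^*\succeq c_1I_4$ for $v_j=(1,\lambda_j,\bar\lambda_j,|\lambda_j|^2)^\top$.*

*(b) The class $\mathcal V$ consists of the symmetric kernels, the eigenvalues are real, and $\operatorname{tr}W^2\ge c_1n$.*

*(c) The class $\mathcal V$ consists of the historical kernels, and $\|W\|_F^2\ge c_1n$.*

**Remark 2.1.** Restrictions of the kinds imposed here are needed. With an unrestricted space-time covariance, every centered Gaussian response could be explained by $\rho=0$. Without decay of $R$, the choice $R=cI$ would give a response covariance that is again separable. Finally, suppose that $W$ is symmetric, $\Omega=I$, $\Sigma=I$ and $B=0$. An antisymmetric $R$ then gives the same law as $-R$, so case (b) cannot extend to all kernels.

## 3 Estimation

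Throughout, $N=\min(n,m+\nu)$. The estimator depends on a truncation constant $K$, a lag order $d$, and a fraction $\eta\in(0,1/4]$. Neither $d$ nor $\eta$ changes with the sample size.

### 3.1 Decomposition of the scores

Let $q=\lfloor\eta\min(n,m)\rfloor$. We use three groups of observed columns:

- the leading scores $L=\{1,\dots,K\}$, which carry the spillover;
- the control scores $H=\{m-q,\dots,m-1\}$, which remove the strong part of the error correlation;
- the last score $Y_m$, which measures the part that remains.

Collect the controls, the covariates and their spatial lags in $\mathcal C=[\,W^aY_H,\ W^aX:0\le a\le2d\,]$, and define

$$
\Pi=(I_n+\gamma^{-2}\mathcal C\mathcal C^\top)^{-1},\qquad\gamma^2=\frac n{\eta N}.
$$

Multiplication by $\Pi$ returns the residuals of a ridge regression on $\mathcal C$.

### 3.2 Least-squares estimation

For a candidate $S\in\mathcal S_K$, put

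$$
U_a(S)=\Pi W^a(Y_L-WY_LS),\qquad u_a=\Pi W^aY_m.
$$

Let $(\widehat R,\widehat\Gamma)$ minimize

$$
Q(S,\Gamma)=\sum_{a,b=0}^d\big\|U_a(S)^\top U_b(S)-(u_a^\top u_b)\,\Gamma\big\|_F^2\tag{3}
$$

over the compact set $\mathcal S_K\times\mathcal G_K$. If $K\ge m-q$, set $\widehat R=0$. The estimated kernel is

$$
\widehat\rho(u,t)=\sum_{j,k\le K}(j/k)^\alpha\widehat R_{jk}\phi_j(u)\phi_k(t).
$$

Criterion (3) selects the kernel whose residuals have the same spatial autocorrelation as a score that is almost free of spillover. It uses quadratic moments in the tradition of Lee (2007), with their null values supplied by the data.

**Theorem 3.1.** *Assume $C_1$–$C_5$ and let $\delta\in(0,1)$. There are $d$, $\eta$ and $C$, depending only on $(\delta,\kappa,\bar\rho,p,c_0)$, for which the following hold.*

*(i) If $\nu\le m^p$ and $K=\lceil N^{1/(2p+2)}\rceil$, then*
$$
\sup_{P\in\mathcal P}P\big\{\|\widehat R-R\|_F^2>CN^{-p/(p+1)}\big\}\le\delta .
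$$

*(ii) Suppose that $R\in\mathcal S_K$ and that $B$ vanishes beyond column $K$, for a given $K\le m/2$. Then, for every $\nu$, we have $\|\widehat R-R\|_F^2\le CK^2/N$ with probability at least $1-\delta$.*

The requirement $\nu\le m^p$ is automatic in the unrestricted case $\nu=1$. The main difficulty is that (3) is not convex and its population version depends on the unknown $\Omega$. Lemma S.1 excludes spurious solutions uniformly in $\Omega$ and $K$.

## 4 Optimality

The lower bounds require only that $W$ be bounded. They hold even if it is known that $B=0$ and $\Sigma=I$.

**Theorem 4.1.** *Let $\|W\|\le\kappa$ and $\delta\in(0,1)$, and take $B=0$ and $\Sigma=I$.*

*(i) Let $R$ be supported on the leading $m\times m$ block, with $\|R\|\le1/(8\kappa)$. Every test $\psi$ satisfies*
$$
\sup_{\Omega\in\mathcal O_\nu}P_{0,\Omega}(\psi=1)+\sup_{\Omega\in\mathcal O_\nu}P_{R,\Omega}(\psi=0)\ge1-\delta-C\sqrt N\,\|R\|_F,
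$$
*where $C$ depends only on $(\delta,\kappa)$.*

*(ii) Suppose that $\liminf_KK^{-2}\dim\mathcal V_K>0$. There is $c>0$, independent of $(n,m,\nu,W)$, such that every estimator $\widetilde R$ satisfies*
$$
\sup_{R,\,\Omega}P_{R,\Omega}\big\{\|\widetilde R-R\|_F^2\ge cN^{-p/(p+1)}\big\}\ge1-\delta .
$$
*The supremum is over $\Omega\in\mathcal O_\nu$ and over $R$ satisfying $C_4$ and $\|R\|\le1/(8\kappa)$. For symmetric kernels, the bound also holds for the ISE, for every fixed $\alpha$.*

The dimension condition holds for unrestricted and for symmetric kernels. It holds for historical kernels if a fixed fraction of $\phi_1,\dots,\phi_K$ is supported in each half of $[0,1]$, as for compactly supported wavelets.

Together, the two theorems give the following.

**Corollary 4.1.** *Assume $C_1$–$C_5$.*

*(i) Under the dimension condition and $\nu\le m^p$, the minimax squared error is of order $\min(n,m+\nu)^{-p/(p+1)}$ in probability.*

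*(ii) In the model of Theorem 3.1(ii), fix $K$ with $\mathcal V_K\ne\{0\}$ and let $n\to\infty$. Uniformly consistent estimation is possible if and only if $m+\nu\to\infty$. Uniformly $\sqrt n$-consistent estimation is possible if and only if $\liminf(m+\nu)/n>0$.*

For necessity in part (ii), apply Theorem 4.1(i) with $\|R\|_F$ equal to a small multiple of $N^{-1/2}$.

When $N=n$, the proof of Theorem 4.1 uses only $\Omega=I$. For $m\ge n$, the rate under an arbitrary unknown $\Omega$ is therefore the rate under errors known to be independent.

## 5 Application to common weight matrices

Let $W$ be the row normalization of a symmetric nonnegative matrix with zero diagonal and comparable row sums. Then $W$ is similar to a symmetric contraction through a well-conditioned diagonal matrix. Thus $C_1$ holds and the eigenvalues are real. For contiguity weights of bounded degree, and for exponentially decaying weights on a regular lattice, $\operatorname{tr}W^2$ is of order $n$. Cases (b) and (c) of Proposition 2.1 then apply. The exponential simulation design of Beyaztas et al. (2024) has such weights and a symmetric kernel.

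Nearest-neighbor weights with $k$ neighbors have $\|W\|_F^2=n/k$. Subject to $C_1$, case (c) covers historical kernels on every such network with bounded $k$.

Direction in the network can identify unrestricted kernels. For example, let each site of a square torus average its northern and eastern neighbors. The eigenvalues are $(e^{i\theta_1}+e^{i\theta_2})/2$, and their limiting distribution has a density on the unit disc. Case (a) therefore applies to all large tori.

The Brazilian data have $n=5570$ cities and $m=365$ days. Our constants are not numerical, so the implication is qualitative. Unless the shocks are known to be weakly dependent, the number of days sets the attainable accuracy for $\rho$. Reducing each curve to a few basis scores removes the information needed to separate transmission from shared shocks.

## 6 Conclusion

The smoothing action of the spatial lag in the SFoFR model makes spillover estimable under an unstructured spatial error covariance, without instruments. The effective sample size is $\min(n,m+\nu)$, and no network allows a better order.

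The identifying assumption is separability, and the upper bound also uses Gaussianity. We have treated $\beta$ as a nuisance parameter. The estimator establishes the attainable rate, but its constants may be large, and we have not studied data-driven tuning or algorithms for minimizing (3).

## Supplementary material

The letters $c$ and $C$ denote positive constants that depend only on $\delta$ and the constants in the relevant conditions.

### Preliminaries

Fix $(S_0,\Gamma_0),(S,\Gamma)\in\mathcal S_K\times\mathcal G_K$, and put

$$
\Delta=S-S_0,\qquad\ell=\|\Delta\|_F+\|\Gamma-\Gamma_0\|_F,\qquad\theta=\bar\rho^{1/2}.
$$

For a power series $f(w,z)=\sum f_{ab}w^az^b$ with scalar or matrix coefficients, let $|f|=\sum\theta^{-a-b}\|f_{ab}\|$. Define $|f|_F$ in the same way with the Frobenius norm. The norm $|\cdot|$ is submultiplicative. Moreover, $|fg|_F$ and $|gf|_F$ are at most $|f|\,|g|_F$, and $|\operatorname{tr}(fg)|\le|f|_F|g|_F$. Define

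$$
G(z)=(I-zS_0)^{-1}(I-zS)=\sum_{k\ge0}G_kz^k,\qquad G_0=I,\quad G_k=-S_0^{k-1}\Delta\ \ (k\ge1),
$$

$$
D(w,z)=G(w)^\top\Gamma_0G(z)-\Gamma,\qquad h=\operatorname{tr}\{D(D+\Gamma)^{-1}D\,\Gamma^{-1}\}.
$$

Neumann series give

$$
|G|+|G^{-1}|+|(D+\Gamma)^{-1}|\le C,\qquad|D|_F\le C\ell,\qquad|h|\le C\ell^2.\tag{S.1}
$$

Take any square factorizations $\Gamma_0=A_0^\top A_0$ and $\Gamma=A^\top A$, and let $\widetilde G=A_0GA^{-1}$. Let $f_i$ run over the entries of $\widetilde G$ and of $\widetilde G^{-1}$. Since $h=\operatorname{tr}\{\Gamma^{-1}(D+\Gamma)+\Gamma(D+\Gamma)^{-1}\}-2K$,

$$
h(w,z)+2K=\sum_if_i(w)f_i(z).\tag{S.2}
$$

A scalar series acts on $n\times n$ matrices by $f[\Omega]=\sum f_{ab}W^b\Omega(W^a)^\top$. This is the hereditary calculus of Agler (1985). It satisfies $(fg)[\Omega]=f[g[\Omega]]$ and $\|f[\Omega]\|\le\kappa^2|f|\,\|\Omega\|$.

Put $\widetilde W=\Omega^{-1/2}W\Omega^{1/2}$. Under $P^\Omega_{S_0,\Gamma_0}$, the matrix $Z=\Omega^{-1/2}(Y-WYS_0)A_0^{-1}$ is standard Gaussian. The whitened residual of the other model is $\sum_k\widetilde W^kZ\widetilde G_k$. Exchanging the two models replaces $\widetilde G$ by its inverse. The log-determinants cancel in the sum of the two divergences, so

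$$
2J_\Omega=\sum_i\|f_i(\widetilde W)\|_F^2-2nK=\operatorname{tr}(\Omega^{-1}h[\Omega]).\tag{S.3}
$$

### Proof of Proposition 2.1

Condition $C_1$ gives $|\lambda_j|\le1$. Apply Schur's inequality $\|M\|_F^2\ge\sum_j|\lambda_j(M)|^2$ to each $f_i(\widetilde W)$ in (S.3). This yields

$$
2J_\Omega\ge\sum_jh(\bar\lambda_j,\lambda_j)\ge c\sum_j\|D(\bar\lambda_j,\lambda_j)\|_F^2.\tag{S.4}
$$

The last step holds because $D(\bar\lambda,\lambda)+\Gamma$ and $\Gamma$ are bounded positive definite Hermitian matrices.

*Case (a).* Multiply $(D+\Gamma)^{-1}-\Gamma^{-1}$, evaluated at $(\bar\lambda,\lambda)$, by $I-\lambda S$ on the left and by its adjoint on the right. The result is

$$
(I-\lambda S_0)\Gamma_0^{-1}(I-\lambda S_0)^*-(I-\lambda S)\Gamma^{-1}(I-\lambda S)^*,
$$

and its Frobenius norm is at most $C\|D(\bar\lambda,\lambda)\|_F$. It is a linear combination of $1,\lambda,\bar\lambda,|\lambda|^2$. The first two coefficients are $\Gamma_0^{-1}-\Gamma^{-1}$ and $S\Gamma^{-1}-S_0\Gamma_0^{-1}$, and their Frobenius norms sum to at least $c\ell$. Applying the hypothesis to each entry and using (S.4) gives $J_\Omega\ge cn\ell^2$.

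*Case (b).* For $\lambda,\mu\in[-1,1]$, let $T=A_0G(\lambda)G(\mu)^{-1}A_0^{-1}$. Both $T$ and $T^{-1}$ are bounded. The matrix $T$ is similar to

$$
\{(I-\mu S_0)(I-\lambda S_0)^{-1}\}\{(I-\lambda S)(I-\mu S)^{-1}\}.
$$

Conjugation by $\operatorname{diag}(k^\alpha)$ makes both factors symmetric positive definite. Hence $T$ has positive eigenvalues, and

$$
\|T-T^{-\top}\|_F^2=\|T-I\|_F^2+\|T^{-1}-I\|_F^2+2\operatorname{tr}(T+T^{-1}-2I)\ge\|T-I\|_F^2 .
$$

We also have $G(\lambda)-G(\mu)=(\mu-\lambda)(I-\lambda S_0)^{-1}(I-\mu S_0)^{-1}\Delta$. Therefore

$$
\|D(\lambda,\lambda)-D(\mu,\mu)\|_F\ge c\|T^\top T-I\|_F\ge c\|T-I\|_F\ge c|\lambda-\mu|\,\|\Delta\|_F .
$$

Square this inequality and average over pairs of eigenvalues. Since $n^{-2}\sum_{i,j}(\lambda_i-\lambda_j)^2\ge2c_1$, (S.4) gives $J_\Omega\ge cn\|\Delta\|_F^2$. The bound $\|\Gamma-\Gamma_0\|_F\le\|D(\lambda,\lambda)\|_F+C\|\Delta\|_F$ and (S.4) complete this case.

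*Case (c).* Historical kernels are closed under composition, so $\mathcal V_K$ is an algebra. Its elements satisfy $\operatorname{tr}S^k=0$ for $k\ge2$ and are therefore nilpotent. By Engel's theorem and Gram–Schmidt, they are strictly upper triangular in a common orthonormal basis. In that basis, take $A_0$ and $A$ to be upper triangular Cholesky factors.

Then $\widetilde G$ is triangular, and its diagonal entries are positive constants. Put $f=\widetilde G-I=\sum_kf_{(k)}z^k$ and $f(M)=\sum_kf_{(k)}\otimes M^k$. Since $x^2+x^{-2}-2\ge(x-1)^2$ for $x>0$, (S.3) gives $2J_\Omega\ge\|f(\widetilde W)\|_F^2$. Next,

$$
(I-zS_0)A_0^{-1}f(z)=F_0-zF_1,\qquad F_0=A^{-1}-A_0^{-1},\quad F_1=SA^{-1}-S_0A_0^{-1}.
$$

Let $\ell'=\|F_0\|_F+\|F_1\|_F$. Then $\ell\le C\ell'$ and $\sum_k\|f_{(k)}\|_F\le C\ell'$. As $\operatorname{tr}W=0$,

$$
\|f(W)\|_F^2\ge c\,(n\|F_0\|_F^2+\|W\|_F^2\|F_1\|_F^2)\ge cn\ell'^2 .
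$$

It remains to pass from $W$ to $\widetilde W$. Let $P$ be the spectral projection of $\Omega$ on $[e^{-(\kappa+2)/\varepsilon},(\kappa+2)/\varepsilon]$. The trace and determinant bounds in $C_5$ give $\operatorname{rank}(I-P)\le2\varepsilon n$. Thus $\|W^k-PW^kP\|_F\le C\sqrt{\varepsilon n}$ for every $k\ge0$, and

$$
\|f(\widetilde W)\|_F\ge c_\varepsilon\|(I\otimes P)f(W)(I\otimes P)\|_F\ge c_\varepsilon(c-C\sqrt\varepsilon)\sqrt n\,\ell',
$$

where $c_\varepsilon>0$ depends only on $\varepsilon$ and $\kappa$. A small fixed $\varepsilon$ completes the proof. ∎

### Two lemmas for Theorem 3.1

The first lemma turns identifiability with known $\Omega$ into identifiability from the moments in (3).

**Lemma S.1.** *Assume $C_1$ and $C_5$. There are $\eta_0>0$ and $C$ with the following property. Let $\Omega\in\mathcal O_1$, and let $0\preceq\Lambda\preceq I_n$ satisfy $\operatorname{tr}(I-\Lambda)\le\eta_0n$. Define*

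$$
g_{ab}=n^{-1}\operatorname{tr}\{\Lambda W^b\Omega(W^a)^\top\},\qquad M_{ab}=\sum_{k,l\ge0}g_{a+k,b+l}D_{kl}.
$$

*Then $\ell\le C\sup_{a,b\ge0}\theta^{a+b}\|M_{ab}\|_F$.*

*Proof.* Assume $\ell>0$ and put $v=h/\ell^2$, so that $|v|\le C$. By (S.2), the series $h+2K$ acts as $\Omega\mapsto\sum_if_i(W)\Omega f_i(W)^\top$. Write

$$
e^{tv}=e^{-2Kt/\ell^2}\exp\{t(h+2K)/\ell^2\}.
$$

Expanding the last exponential shows that, for $t\ge0$, the action of $e^{tv}$ preserves the order $\preceq$ and positive definiteness.

Let $\Omega_t=e^{tv}[I]$. By (S.3),

$$
\frac d{dt}\log\det\Omega_t=\operatorname{tr}(\Omega_t^{-1}v[\Omega_t])=\frac{2J_{\Omega_t}}{\ell^2}\ge0,
$$

so $\det\Omega_t\ge1$. Put $t_0=c_0^{-1}\log(\kappa+2)$, and suppose that $\operatorname{tr}\Omega_t\le(\kappa+2)n$ throughout $[0,t_0]$. Condition $C_5$ would then give $\log\det\Omega_{t_0}\ge2n\log(\kappa+2)$. This contradicts the arithmetic–geometric mean inequality. We can therefore fix $t\le t_0$ with $\operatorname{tr}\Omega_t>(\kappa+2)n$.

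Since $\|\Omega_t\|\le\kappa^2e^{Ct_0}$, we may choose $\eta_0$ so that $\operatorname{tr}\{(I-\Lambda)\Omega_t\}\le n$. Define $\mathcal L(f)=n^{-1}\operatorname{tr}(\Lambda f[\Omega])=\sum f_{ab}g_{ab}$. Because $\Omega\succeq I$,

$$
\mathcal L(e^{tv})\ge n^{-1}\operatorname{tr}(\Lambda\Omega_t)\ge\kappa+1,\qquad\text{whereas}\qquad\mathcal L(1)\le\kappa .
$$

Now $e^{tv}-1=\operatorname{tr}(D\Psi)$, where

$$
\Psi=\ell^{-2}\Big(\sum_{j\ge1}\frac{t^jv^{j-1}}{j!}\Big)(D+\Gamma)^{-1}D\,\Gamma^{-1}.
$$

By (S.1), $|\Psi|_F\le C/\ell$. Hence

$$
1\le\mathcal L\{\operatorname{tr}(D\Psi)\}=\sum_{a,b}\operatorname{tr}(M_{ab}\Psi_{ab})\le\frac C\ell\,\sup_{a,b}\theta^{a+b}\|M_{ab}\|_F.\qquad∎
$$

The second lemma shows that the controls remove strong dependence. It is a ridge version of the randomized range finder (Halko et al., 2011). The trace-decrement argument is of the kind used by Chen et al. (2022).

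**Lemma S.2.** *Let $A\in\mathbb R^{n\times n}$ and $b>0$, and let $\Xi$ be an $n\times q$ standard Gaussian matrix with $q\ge1$. Then $T=A^\top(I+b^{-1}A\Xi\Xi^\top A^\top)^{-1}A$ satisfies*
$$
\mathbb E\|T\|_F^2\le3\|A\|_F^2(b+\|A\|_F^2)/q.
$$

*Proof.* Define $T_k$ in the same way from the first $k$ columns of $\Xi$, and let $\xi$ be the next column. The Sherman–Morrison formula gives

$$
T_{k+1}=T_k-\frac{T_k\xi\xi^\top T_k}{b+\xi^\top T_k\xi}.
$$

Condition on $T_k$, and put $U=\xi^\top T_k^2\xi$ and $V=b+\xi^\top T_k\xi$. Since $\mathbb EU^2\le3(\mathbb EU)^2$, Hölder's inequality gives $(\mathbb E\sqrt U)^2\ge\mathbb EU/3$. By Cauchy–Schwarz, the expected decrease of the trace is

$$
\mathbb E(U/V)\ge\frac{(\mathbb E\sqrt U)^2}{\mathbb EV}\ge\frac{\|T_k\|_F^2}{3(b+\|A\|_F^2)}.
$$

Sum over $k<q$, and use $0\preceq T\preceq T_k$ and $\operatorname{tr}T_0=\|A\|_F^2$. ∎

### Proof of Theorem 3.1

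Suppose that $K<m-q$, and let $S_0\in\mathcal S_K$ be closest to $R$. Put

$$
\tau=\|R-S_0\|_F,\qquad\tau'=\|R_{H\cup\{m\}}\|_F+\|B_{H\cup\{m\}}\|_F,\qquad\zeta=\frac K{\sqrt N}+\tau+\sqrt{KN}\,\tau' .
$$

We show that, for suitable fixed $d$ and $\eta$, with probability at least $1-\delta$,

$$
\|\widehat R-R\|_F=O(\zeta).\tag{S.5}
$$

In this proof, $O(\cdot)$ is a bound in Frobenius norm, uniform in $(S,\Gamma)$, whose constant may also depend on $d$ and $\eta$. The constants $C$ do not depend on $d$ or $\eta$. Since $\|\widehat R-R\|_F\le2\kappa$, we may assume that $\zeta$ is smaller than any prescribed constant.

The series for $Y$ gives, for every fixed Hilbert–Schmidt matrix $F$,

$$
\mathbb E\|YF\|_F^2\le Cn\|F\|_F^2.\tag{S.6}
$$

In particular, with probability at least $1-\delta/2$,

$$
\|Y_LS_0^d\|_F\le C\sqrt n\,\bar\rho^{\,d}.\tag{S.7}
$$

All other stochastic bounds below come from Markov's inequality, applied to a number of variables that depends only on $d$. They hold together with probability at least $1-\delta/2$.

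*Step 1: ideal controls.* Define $\mathcal C_0$ and $\Pi_0$ by replacing $Y_H$ with $E_H$. Both $\|\Pi\mathcal C\|$ and $\|\Pi_0\mathcal C_0\|$ are at most $\gamma/2$, and

$$
\Pi_0-\Pi=\gamma^{-2}\Pi\{\mathcal C(\mathcal C-\mathcal C_0)^\top+(\mathcal C-\mathcal C_0)\mathcal C_0^\top\}\Pi_0 .
$$

By (2) and (S.6), $(Y-E)_{H\cup\{m\}}=O(\sqrt n\,\tau')$. Hence

$$
\|\Pi-\Pi_0\|\le\gamma^{-1}\|\mathcal C-\mathcal C_0\|=O(\sqrt N\tau').\tag{S.8}
$$

The covariate columns alone would give $\operatorname{tr}(I-\Pi_0)\le(2d+1)\kappa^3n/\gamma^2$. Adding the control columns changes $\Pi_0$ by a matrix of norm at most one and rank at most $(2d+1)q$. Thus

$$
\operatorname{tr}(I-\Pi_0^2)\le2(2d+1)(1+\kappa^3)\eta n .
$$

Once $d$ is fixed, we choose $\eta$ so that the right side is at most $\eta_0n$. Lemma S.1 then applies with $\Lambda=\Pi_0^2$. From now on, $g_{ab}$ and $M_{ab}$ refer to this choice. Note that $|g_{ab}|\le\kappa^3$.

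Let $E'=E-E_H\Sigma_{HH}^{-1}\Sigma_{H\cdot}$, which is independent of $E_H$. Its columns in $L\cup\{m\}$ have a separable covariance with spatial factor $\Omega$. Their temporal factor $\Sigma'$ is a Schur complement and has eigenvalues in $[\kappa^{-1},\kappa]$. Put

$$
\sigma^2=\Sigma'_{mm},\qquad\Gamma_0=\Sigma'_{LL}/\sigma^2\in\mathcal G_K,\qquad Z_a=\Pi_0W^aE'_L,\qquad z_a=\Pi_0W^aE'_m .
$$

The residual at $S_0$ is

$$
e:=Y_L-WY_LS_0=E'_L+E_H\Sigma_{HH}^{-1}\Sigma_{HL}+XB_L+WY(R-S_0)_L .
$$

For $a\le2d$, the matrices $\Pi_0W^aE_H$ and $\Pi_0W^aX$ are blocks of $\Pi_0\mathcal C_0$, so their operator norms are at most $\gamma$. Together with (S.6) and (S.8), this gives

$$
\Pi_0W^ae=Z_a+O(\sqrt n\,\zeta),\qquad u_a=z_a+O(\sqrt{n/K}\,\zeta),\qquad a\le2d.\tag{S.9}
$$

*Step 2: concentration.* For $a\le2d$, let $T_a=\Omega^{1/2}(W^a)^\top\Pi_0^2W^a\Omega^{1/2}$. Since $T_a\preceq\kappa^2\Omega$, we have $\|T_a\|_F^2\le Cn^2/\nu$.

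If $q\ge1$, write $E_H=\Omega^{1/2}\Xi\Sigma_{HH}^{1/2}$ and $A=W^a\Omega^{1/2}$. Then

$$
\Pi_0^2\preceq\Pi_0\preceq\{I+(\kappa\gamma^2)^{-1}A\Xi\Xi^\top A^\top\}^{-1}.
$$

Lemma S.2 gives $\mathbb E\|T_a\|_F^2=O(n^2/q)$. As $q+2\nu\ge\eta N$, in all cases $\mathbb E\|T_a\|_F^2=O(n^2/N)$.

Given $E_H$, the means of $Z_a^\top Z_b$ and $z_a^\top z_b$ are $n\sigma^2g_{ab}\Gamma_0$ and $n\sigma^2g_{ab}$. Each entry is a Gaussian quadratic form with variance at most

$$
C\|\Omega^{1/2}(W^a)^\top\Pi_0^2W^b\Omega^{1/2}\|_F^2\le C\|T_a\|_F\|T_b\|_F .
$$

Consequently, for $a,b\le2d$,

$$
n^{-1}Z_a^\top Z_b=\sigma^2g_{ab}\Gamma_0+O(K/\sqrt N),\qquad n^{-1}z_a^\top z_b=\sigma^2g_{ab}+O(1/\sqrt N).\tag{S.10}
$$

Since $\zeta$ is small, it follows that $\|Z_a\|+\|z_a\|\le C\sqrt n$.

*Step 3: expansion of the criterion.* Iterating $Y_L=e+WY_LS_0$ gives

$$
Y_L-WY_LS=\sum_{k=0}^dW^keG_k-W^{d+1}Y_LS_0^d\Delta .
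$$

By (S.6), $\|Y_L\|_F=O(\sqrt{nK})$. Thus (S.8) and (S.9) yield, for $a\le d$,

$$
U_a(S)=\sum_{k=0}^dZ_{a+k}G_k-\Pi_0W^{a+d+1}Y_LS_0^d\Delta+O(\sqrt n\,\zeta).
$$

The first term has operator norm at most $C\sqrt n$. By (S.7), the second has Frobenius norm at most $C\sqrt n\,\bar\rho^{\,d}\|\Delta\|_F$.

Multiply these expansions and insert (S.10). Extending the resulting double sum over $k,l\le d$ to all $k,l$ changes it by at most $C\bar\rho^{\,d}\|\Delta\|_F$. Using also $\|\Gamma\|_F\le\kappa^2\sqrt K$, we obtain, for $a,b\le d$,

$$
\Big\|n^{-1}\{U_a(S)^\top U_b(S)-(u_a^\top u_b)\Gamma\}-\sigma^2M_{ab}\Big\|_F\le O(\zeta)+C\bar\rho^{\,d}\ell.\tag{S.11}
$$

*Step 4: conclusion.* At $(S_0,\Gamma_0)$ we have $\ell=0$ and $M_{ab}=0$. Hence $Q(\widehat R,\widehat\Gamma)\le Q(S_0,\Gamma_0)=O(n^2\zeta^2)$.

Now take $(S,\Gamma)=(\widehat R,\widehat\Gamma)$. By (S.11), $\|M_{ab}\|_F\le O(\zeta)+C\bar\rho^{\,d}\ell$ for $a,b\le d$. By (S.1), $\|M_{ab}\|_F\le C\ell$ for all $a,b$. Lemma S.1 therefore gives

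$$
\ell\le O(\zeta)+C\theta^d\ell .
$$

Choose $d$ so that $C\theta^d\le1/2$, and then choose $\eta$ as in Step 1. Since $\|\widehat R-R\|_F\le\ell+\tau$, this proves (S.5).

In part (ii), $K<m-q$ and $\tau=\tau'=0$, so the claim follows. In part (i), $N\le2m^p$. The claim is trivial for bounded $m$, and for large $m$ we have $K<m-q$. Conditions $C_3$ and $C_4$ give $\tau\le\kappa K^{-p}$ and $\tau'\le Cm^{-p}\le C/N$. Hence $\zeta^2\le CN^{-p/(p+1)}$. ∎

### A lemma for Theorem 4.1

We construct a random spatial covariance for which adding spillover only shifts the Gaussian variables that generate it. The device is an analytic counterpart of the quasi-invariance of Brownian motion on a group (Albeverio and Høegh-Krohn, 1978).

**Lemma S.3.** *In the setting of Theorem 4.1(i), there is a prior on $\mathcal O_\nu$, not depending on $R$, with the following property. The resulting mixture law $Q_R$ of the data is within total variation distance $\delta$ of a law $\bar Q_R$, and*
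$$
\operatorname{KL}(\bar Q_R\,\|\,\bar Q_0)\le CN\|R\|_F^2 .
$$

*Proof.* Only the first $m$ columns matter. If $N=n$, take $\Omega=I$. Then $\operatorname{vec}Y=(I-R^\top\otimes W)^{-1}\operatorname{vec}E$ with $\|R^\top\otimes W\|\le1/8$. The Gaussian divergence formula gives the bound $C\|R^\top\otimes W\|_F^2\le Cn\|R\|_F^2$.

Now let $N=m+\nu$. Replacing $(W,R)$ by $(W/(4\kappa),4\kappa R)$ leaves the model unchanged, so we assume $\|W\|\le1/4$ and $\|R\|\le1/2$.

For a matrix power series $f=\sum f_az^a$, write $U\star f=\sum_aW^aUf_a$. Say that a centered Gaussian matrix $U$ with $n$ rows has *symbol* $\Phi(w,z)=\sum\Phi_{ab}w^az^b$ if

$$
\operatorname{Cov}(\operatorname{vec}U)=\sum_{a,b}\Phi_{ab}\otimes W^a(W^b)^\top .
$$

Then $U\star f$ has symbol $f(w)^\top\Phi(w,z)f(z)$. In this proof we put $G(z)=(I-zR)^{-1}$, so that $Y=E\star G$.

*Step 1: the prior.* Let $r=\lceil C_0N\rceil$ with $C_0\ge16$. Let $\Xi_a$ and $\Xi_{ab}$, for $a,b\ge0$, be independent $r\times r$ matrices with independent $\mathcal N(0,1/r)$ entries. Let $Z$ be an independent $r\times m$ matrix of the same kind.

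We use the following bound (Davidson and Szarek, 2001, Theorem II.13). For such an $r\times k$ matrix with $k\le r$, all singular values lie within $\sqrt{k/r}+x$ of one, with probability at least $1-2e^{-rx^2/2}$. In particular, $\mathbb E\|\Xi_a\|^2\le C$. Define

$$
A(z)=\sum_a\frac{\Xi_a}{(1+a)^2}z^a,\qquad\Theta(w,z)=\varepsilon_1\sum_{a,b}(\Xi_{ab}+\Xi_{ba}^\top)w^az^b ,
$$

and let $P$ be the power series solving $P'=AP$ with $P(0)=I_r$.

Choose $C_0$ and $C_1$ large and $\varepsilon_1$ small. Then the event $\mathcal E$ on which

$$
\sum_a(1+a)^2\|A_a\|^2\le C_1,\qquad\Big\|\sum_{a,b}\Theta_{ab}\otimes W^a(W^b)^\top\Big\|\le1,\qquad\max(\|Z\|,\|Z^+\|)\le2
$$

has probability at least $1-\delta/4$. Here $Z^+$ is the pseudoinverse, so $Z^+Z=I_m$.

Put $[f]_1=\sum\|f_a\|$ and $[f]_*^2=\sum(1+a)^4\|f_a\|^2$. Cauchy–Schwarz gives $[f]_1\le C[f]_*$. Young's inequality and $(1+a+b)^2\le2(1+a)^2+2(1+b)^2$ give $[fg]_*\le C[f]_*[g]_*$. The same bound holds with Frobenius norms on the product and on one factor.

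We claim that, on $\mathcal E$,

$$
[P]_*+[P^{-1}]_*\le C.\tag{S.12}
$$

On this event $[A]_1\le C$. The recursion $(a+1)P_{a+1}=\sum_{k\le a}A_kP_{a-k}$ gives $[P]_1\le e^{[A]_1}$ and $\sum_aa\|P_a\|\le[A]_1[P]_1$. It also gives

$$
(a+1)^2\|P_{a+1}\|\le\sum_{k\le a}\{(1+k)+(a-k)\}\|A_k\|\,\|P_{a-k}\| .
$$

By Young's inequality, the right side is bounded in $\ell^2$. The same argument applies to $P^{-1}$, since $(P^{-1})'=-P^{-1}A$. This proves (S.12).

When the first two inequalities defining $\mathcal E$ hold, draw an $n\times r$ Gaussian matrix $F_0$ with symbol $I_r+\Theta$, independently of $Z$. The second inequality makes this a valid covariance. Put

$$
F=F_0\star P,\qquad\Omega=I_n+\varepsilon_2FF^\top/r .
$$

Given $(A,\Theta)$, we have $\operatorname{Cov}(\operatorname{vec}F)\preceq CI$. The expectation of a convex function of $F$ is therefore at most its value for independent $\mathcal N(0,C)$ entries. Hence

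$$
\mathbb E\operatorname{tr}(FF^\top/r)\le Cn,\qquad\mathbb E\|FF^\top/r\|_F^2\le Cn(n+r+1)/r\le Cn^2/\nu .
$$

Since $\kappa>1$, a small $\varepsilon_2$ ensures that $\Omega\notin\mathcal O_\nu$ has probability at most $\delta/4$. In that case, and when $F_0$ is not drawn, set $\Omega=I$. This defines the prior.

*Step 2: absorbing the spillover.* Outside these exceptional cases, the errors can be generated as $E=Z_0+\sqrt{\varepsilon_2}FZ$, where $Z_0$ is an independent standard Gaussian matrix. Integrate out $F_0$ and $Z_0$ in this expression. Given $(Z,A,\Theta)$, it is Gaussian with symbol

$$
\Phi_{A,\Theta}(w,z)=I_m+\varepsilon_2Z^\top P(w)^\top\{I_r+\Theta(w,z)\}P(z)Z .
$$

The corresponding response has symbol $G(w)^\top\Phi_{A,\Theta}G(z)$.

Define $\widehat P=P\,(I-zZRZ^+)^{-1}$. Then $\widehat PZ=PZG$ and $\widehat P(0)=I$. Moreover, $\widehat P'=\widehat A\widehat P$, where

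$$
\widehat A=A+PZRGZ^+P^{-1}.
$$

Define also

$$
\widehat\Theta=\Theta+\varepsilon_2^{-1}\widehat P(w)^{-\top}(Z^+)^\top\{G(w)^\top G(z)-I\}Z^+\widehat P(z)^{-1}.
$$

Substitution gives the exact identity

$$
G(w)^\top\Phi_{A,\Theta}(w,z)G(z)=\Phi_{\widehat A,\widehat\Theta}(w,z).\tag{S.13}
$$

All covariance series involved converge absolutely almost surely, because $\|W\|\le1/4$.

Let $\mathsf K$ be the Markov kernel that sends $(Z,A,\Theta)$ to the Gaussian law with symbol $\Phi_{A,\Theta}$. If this symbol does not define a covariance, let $\mathsf K$ return a fixed law. The kernel $\mathsf K$ does not depend on $R$. By (S.13), $Q_R$ is within total variation distance $\delta/2$ of the image under $\mathsf K$ of the law of $(Z,\widehat A,\widehat\Theta)$.

*Step 3: the cost of the shift.* Passing from $(A,\Theta)$ to $(\widehat A,\widehat\Theta)$ shifts the standard Gaussian matrices $\sqrt r\,\Xi_a$ and $\sqrt r\,\Xi_{ab}$ by

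$$
\sqrt r\,(1+a)^2(\widehat A-A)_a\qquad\text{and}\qquad\frac{\sqrt r}{2\varepsilon_1}(\widehat\Theta-\Theta)_{ab},
$$

respectively. The second formula uses $(\widehat\Theta-\Theta)_{ba}=(\widehat\Theta-\Theta)_{ab}^\top$. We have $\|R^{k+1}\|_F\le2^{-k}\|R\|_F$. Together with (S.12), this shows that on $\mathcal E$ the squared Frobenius norms of all the shifts sum to at most $b:=Cr\|R\|_F^2$.

The coefficients of $P$ and $P^{-1}$ up to order $a$ involve only $\Xi_0,\dots,\Xi_{a-1}$. List the Gaussian matrices in one sequence: first $Z$, then the $\Xi_a$ in increasing order, with each $\Xi_{ab}$ inserted after $\Xi_{\max(a,b)}$. Each shift is then a function of earlier terms.

Stop shifting just before the accumulated squared norm would exceed $b$. This changes nothing on $\mathcal E$. The earlier unshifted terms can be recovered recursively from the earlier shifted ones. Given these, the next shifted term is Gaussian with identity covariance and mean equal to its shift. By the chain rule, the divergence of the stopped sequence from the unshifted sequence is at most $b/2$.

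Let $\bar Q_R$ be the image under $\mathsf K$ of the law of the stopped sequence. It is within total variation distance $\delta$ of $Q_R$. For $R=0$ all shifts vanish, so the data-processing inequality gives $\operatorname{KL}(\bar Q_R\|\bar Q_0)\le b/2\le CN\|R\|_F^2$. ∎

### Proof of Theorem 4.1

*Part (i).* The sum of the two worst-case errors is at least $1-\operatorname{TV}(Q_0,Q_R)$. Apply Lemma S.3 with $\delta/2$ in place of $\delta$, followed by Pinsker's inequality.

*Part (ii).* Here constants may also depend on $\mathcal V$ and the basis. Let $K=\lceil K_0N^{1/(2p+2)}\rceil$ and $\varrho=c_2K^{-p}$, with $K_0\ge1$ large and $c_2$ small. If $K>m$, reveal the first $K$ columns. This only helps the estimator, and it increases the effective sample size to at most $(K_0+2)N$.

The Frobenius ball of radius $\varrho$ in $\mathcal V_K$ contains $M\ge2^{\dim\mathcal V_K}$ points $R_1,\dots,R_M$ at mutual distances at least $\varrho/2$. For small $c_2$, they satisfy $\|R_j\|\le1/(8\kappa)$ and $C_4$. Indeed, one can approximate $R_j$ by zero at levels below $K$ and by itself at all other levels.

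Apply Lemma S.3 with $\delta/2$. Fano's inequality states that the average error in identifying one of $M$ laws is at least $1-(\mathcal I+\log2)/\log M$. Here $\mathcal I$ is the largest divergence of these laws from a common reference law (see Tsybakov, 2009, Chapter 2). With reference law $\bar Q_0$, this gives

$$
\frac1M\sum_{j=1}^MQ_{R_j}\big\{\|\widetilde R-R_j\|_F\ge\varrho/4\big\}\ge1-\frac\delta2-\frac{C(K_0+2)N\varrho^2+\log2}{\dim\mathcal V_K\,\log2}.
$$

We have $N\varrho^2\le c_2^2K^2$ and $\dim\mathcal V_K\ge cK^2$. Choosing first $K_0$ large and then $c_2$ small makes the last fraction at most $\delta/2$. Since $\varrho^2$ is of order $N^{-p/(p+1)}$, the claim follows.

For symmetric kernels and the ISE, use the subspace of $\mathcal V_K$ supported on indices in $(K/2,K]$. Its dimension is of order $K^2$. On this subspace, the $\mathcal L^2$ distance between two kernels is at least $2^{-\alpha}$ times the Frobenius distance between their matrices, so the same argument applies. ∎

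## References

Agler, J. (1985). Hypercontractions and subnormality. *Journal of Operator Theory* 13, 203–217.

Albeverio, S. and Høegh-Krohn, R. (1978). The energy representation of Sobolev–Lie groups. *Compositio Mathematica* 36, 37–51.

Ando, T. and Hoshino, T. (2025). Dynamic network autoregressive models for functional panel data. arXiv:2502.13431.

Bai, J. and Li, K. (2021). Dynamic spatial panel data models with common shocks. *Journal of Econometrics* 224, 134–160.

Beyaztas, U., Shang, H. L., Sezer, G. B., Mandal, A., Zoh, R. S. and Tekwe, C. D. (2024). Spatial function-on-function regression. arXiv:2412.17327.

Chen, Y., Epperly, E. N., Tropp, J. A. and Webber, R. J. (2022). Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

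DellaVigna, S., Imbens, G., Kim, W. and Ritzwoller, D. M. (2025). Using multiple outcomes to adjust standard errors for spatial correlation. arXiv:2504.13295.

Egami, N. and Tchetgen Tchetgen, E. J. (2021). Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. arXiv:2109.01933.

Fidan, E., Beyaztas, U. and Bandyopadhyay, S. (2026). Spatial function-on-function quantile regression. arXiv:2608.20919.

Gagnon-Bartsch, J. A. and Speed, T. P. (2012). Using control genes to correct for unwanted variation in microarray data. *Biostatistics* 13, 539–552.

Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review* 53, 217–288.

Hoshino, T. (2024). Functional spatial autoregressive models. arXiv:2402.14763.

Lee, L.-F. (2007). GMM and 2SLS estimation of mixed regressive, spatial autoregressive models. *Journal of Econometrics* 137, 489–514.

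Manski, C. F. (1993). Identification of endogenous social effects: the reflection problem. *Review of Economic Studies* 60, 531–542.

Ramsay, J. O. and Dalzell, C. J. (1991). Some tools for functional data analysis. *Journal of the Royal Statistical Society, Series B* 53, 539–572.

Shi, W. and Lee, L.-F. (2017). Spatial dynamic panel data models with interactive fixed effects. *Journal of Econometrics* 197, 323–347.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhu, X., Huang, D., Pan, R. and Wang, H. (2020). Multivariate spatial autoregressive model for large scale social networks. *Journal of Econometrics* 215, 591–606.
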